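# A SHORT STABILITY PROOF FOR NUMERICAL PREDICTOR FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictor feedback for a nonlinear system usually has to be computed numerically. Karafyllis and Krstic proved that the explicit Euler scheme, with sampled measurements and a state-dependent number of steps, suffices for global stabilization. Their theorem covers forward complete $C^1$ systems whose delay-free version is made globally asymptotically and locally exponentially stable by a $C^1$ feedback. This paper gives a short proof of the full theorem. The closed-loop system is shown to satisfy two linear inequalities with constant coefficients, for states of every size, and one induction then gives exponential decay. Any rate below the local rate of the delay-free loop can be prescribed. The companion theorem for linear systems follows by scaling.

## 1. Introduction

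A predictor-based controller compensates an input delay by applying a nominal feedback law to the future state. For nonlinear systems this state is seldom available in closed form and must be approximated. The monograph [5] treats the resulting implementation problems.

Karafyllis and Krstic [4] showed that the explicit Euler scheme achieves global stabilization without a global Lipschitz condition and with sampled measurements only. Their design was applied to neuromuscular electrical stimulation in [6]. More recently, the Euler scheme was replaced by a neural operator in [2], which obtains semiglobal practical stability under an input-to-state stability assumption. Sequential predictors for globally Lipschitz retarded systems are analyzed in [10] by means of Halanay's inequality. Neither of these two recent results contains the theorem of [4].

The purpose of this paper is to give a simpler proof of that theorem, which is stated next. Only the last sentence of the statement is an addition to [4].

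**Theorem 1.1:** *Let $f\in C^1(\Re^n\times\Re^m;\Re^n)$ with $f(0,0)=0$, and suppose that the system*

$$\dot x(t)=f(x(t),u(t)) \tag{1.1}$$

*has the following properties.*

**(A1)** *It is forward complete.*

**(A2)** *For some $k\in C^1(\Re^n;\Re^m)$ with $k(0)=0$, the origin of $\dot x=f(x,k(x))$ is globally asymptotically stable and locally exponentially stable, with rate $\lambda>0$.*

*Let $\tau,r>0$. Then there are a locally bounded map $N:\Re^n\times\Re_+\to\{1,2,\dots\}$, a constant $\omega>0$ and a locally Lipschitz, non-decreasing function $C:\Re_+\to\Re_+$ with $C(0)=0$ for which the following holds. Take any partition $\{T_i\}$ of $\Re_+$ with $T_{i+1}-T_i\le r$, and consider*

$$\dot x(t)=f(x(t),u(t-\tau)), \tag{1.2}$$

$$\dot z(t)=f(z(t),k(z(t))),\quad u(t)=k(z(t)),\quad t\in[T_i,T_{i+1}), \tag{1.3}$$

$$z(T_i)=z_N, \tag{1.4}$$

*where $N=N\big(x(T_i),\sup_{T_i-\tau\le s<T_i}|u(s)|\big)$, $h=\tau/N$ and*

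$$z_0=x(T_i),\quad z_{j+1}=z_j+\int_{jh}^{(j+1)h}f(z_j,u(T_i-\tau+s))\,ds,\quad j=0,\dots,N-1. \tag{1.5}$$

*For every initial state $x(0)\in\Re^n$ and every bounded measurable initial input on $[-\tau,0)$, the quantity $S(t):=|x(t)|+\sup_{t-\tau\le s<t}|u(s)|$ satisfies*

$$S(t)\le e^{-\omega t}\,C(S(0)),\quad\text{for all } t\ge0. \tag{1.6}$$

*Moreover, any $\omega\in(0,\lambda)$ may be prescribed, with $N$ and $C$ depending on the choice.*

The proof in [4] is the only one known to us, and all comparisons below refer to its arXiv version. It rests on two converse Lyapunov theorems, one for forward completeness and one for stability. After three lemmas on the Euler scheme, it establishes practical stability, local exponential stability (by a small-gain argument) and boundedness of the input. These three estimates are then patched together.

The present proof treats large and small states alike. It uses a single function $V$, defined by an explicit formula, that is Lipschitz on bounded sets, decays at one exponential rate along all nominal trajectories, and dominates both $|x|$ and $|k(x)|$. All nonlinear effects then appear as Lipschitz constants multiplying the prediction error, and the choice of $N$ absorbs them. What remains is the pair of inequalities

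$$\dot v(t)\le-\mu v(t)+\varepsilon S(T_i),\qquad |u(t)|\le v(t)+\varepsilon S(T_i)$$

for $v(t)=V(x(t+\tau))$, with constants $\mu,\varepsilon$ that do not depend on the solution. Beyond elementary theory of differential equations, the only result quoted is the boundedness of reachable sets [9], which [4] also uses.

The tools are classical. The supremum formula for $V$ is a variant of Yoshizawa's construction [11] (see the survey [7]). The induction is a comparison argument of Halanay type [8], and the Euler estimate follows the textbook argument [3]. The controller, the state-dependent error tolerance and the Gronwall comparison of $z(t)$ with $x(t+\tau)$ come from [4]. The contribution here is the reduction to the two global linear inequalities.

The second main result of [4] has a separate small-gain proof there. Here it follows from the same two inequalities, with constants that are uniform in $N$.

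**Theorem 1.2:** *Let $f(x,u)=Ax+Bu$ and $k(x)=Kx$, where $A+BK$ is Hurwitz, and let $\tau,r>0$. There are an integer $N^*\ge1$ and constants $Q,\sigma>0$ such that, for every fixed integer $N\ge N^*$ and every partition with $T_{i+1}-T_i\le r$, all solutions of (1.2)–(1.5) satisfy*

$$S(t)\le Qe^{-\sigma t}S(0),\quad\text{for all } t\ge0. \tag{1.7}$$

Section 2 estimates the error of the Euler scheme. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, and Section 5 closes the paper. Three auxiliary statements of Section 3 are proved in the Appendix.

*Notation.*

* $|\cdot|$ is the Euclidean norm or the induced matrix norm. $B_a$ is the closed ball of radius $a$ about the origin of $\Re^n$ or $\Re^m$, and $\Re_+=[0,\infty)$.
* A partition of $\Re_+$ is an increasing sequence with $T_0=0$ and $T_i\to\infty$.
* A map $G$ of two arguments has Lipschitz constant $L$ on a set if $|G(p,q)-G(p',q')|\le L(|p-p'|+|q-q'|)$ there.
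* Forward completeness means that solutions exist for all $t\ge0$, for every initial state and every measurable, locally bounded input.
* $\varphi(t,\xi)$ is the flow of $\dot x=f(x,k(x))$. Under (A2) it is defined and $C^1$ on $\Re_+\times\Re^n$. Local exponential stability with rate $\lambda$ means that, for some $M\ge1$ and $\delta>0$,

$$|\varphi(t,\xi)|\le Me^{-\lambda t}|\xi|,\quad\text{for } t\ge0,\ |\xi|<\delta. \tag{1.8}$$

## 2. Euler Approximation for Forward Complete Systems

We use the following standard fact [9, Proposition 5.1]: *if $f$ is locally Lipschitz and (1.1) is forward complete, then the states reachable in bounded time from a compact set, by measurable inputs with values in a compact set, form a bounded set.*

Fix $\tau,r>0$. By this fact, for each $a>0$ there is a number $\beta(a)\ge a$ such that solutions of (1.1) satisfy

$$|x(0)|\le a,\quad \sup_{0\le s<t}|u(s)|\le a,\quad 0\le t\le\max(\tau,r)\quad\Longrightarrow\quad|x(t)|\le\beta(a). \tag{2.1}$$

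The Euler iterates need no separate a priori bound, because they stay within distance 1 of the exact solution.

**Theorem 2.1:** *Let $f$ be as in Theorem 1.1, let $R>0$, and let $L>0$ be a Lipschitz constant of $f$ on $B_{\beta(R)+1}\times B_R$. Put $E=\tau Le^{2L\tau}$. Let $x$ solve (1.1) with $s:=|x(0)|+\sup_{[0,\tau)}|u|\le R$. Then*

$$|x(t)|\le e^{L\tau}s,\quad\text{for } t\in[0,\tau]. \tag{2.2}$$

*If $N\ge ER$ and $h=\tau/N$, the iterates $z_0=x(0)$, $z_{j+1}=z_j+\int_{jh}^{(j+1)h}f(z_j,u(t))\,dt$ satisfy*

$$|z_N-x(\tau)|\le Es/N. \tag{2.3}$$

**Proof:** By (2.1), $x$ stays in $B_{\beta(R)}$ on $[0,\tau]$. Since $f(0,0)=0$, we have $|\dot x|\le L(|x|+\sup|u|)$ almost everywhere, and Gronwall's inequality gives $|x(t)|+\sup|u|\le e^{L\tau}s$. This proves (2.2) and shows that $|\dot x|\le D:=Le^{L\tau}s$.

Put $d_j=|z_j-x(jh)|$. We show by induction that

$$d_j+hD\le(1+hL)^j\,hD,\quad j=0,\dots,N. \tag{2.4}$$

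This holds for $j=0$. If it holds for some $j<N$, then $d_j\le e^{L\tau}hD=Es/N\le1$, so $z_j\in B_{\beta(R)+1}$. Hence

$$d_{j+1}\le d_j+L\int_{jh}^{(j+1)h}|z_j-x(t)|\,dt\le d_j+hL(d_j+hD),$$

which gives (2.4) for $j+1$. The case $j=N$ yields (2.3). ◁

## 3. Proof of Theorem 1.1

The first step defines the map $N$, and the second derives (1.6).

**First Step: Choice of the number of grid points**

Fix numbers $0<\omega<\mu<\lambda$ and set

$$\varepsilon:=\tfrac13\min(1,\mu-\omega)\,e^{-\omega(r+\tau)}. \tag{3.1}$$

Define

$$g(\xi):=\max(|\xi|,|k(\xi)|),\qquad V(\xi):=\sup_{t\ge0}e^{\mu t}g(\varphi(t,\xi)). \tag{3.2}$$

**Lemma 3.1:** *Under (A2), $V$ is finite and Lipschitz on every ball, $V(0)=0$, and*

$$g(\xi)\le V(\xi),\qquad V(\varphi(t,\xi))\le e^{-\mu t}V(\xi),\quad\text{for all }\xi\in\Re^n,\ t\ge0. \tag{3.3}$$

For each integer $R\ge1$ choose:

* an upper bound $a_R$ for $V$ on $B_{\beta(R)+1}$, and the radius $b_R:=\beta(a_R)+1$;
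* a common Lipschitz constant $L_R\ge1$ for the three maps $V(\xi)$, $f(\xi,u)$ and $f(\xi,k(\zeta))$, with all arguments in $B_{b_R}$.

Since $V(\xi)\ge|\xi|$, we have $b_R>a_R\ge\beta(R)+1>R$. Thus Theorem 2.1 applies with $L=L_R$. Define

$$N_R:=\left\lceil \tau L_Re^{2L_R\tau}\max\left(R,\ \frac{L_R^2e^{L_Rr}}{\varepsilon}\right)\right\rceil,\qquad N(x,w):=N_{\lfloor|x|+w\rfloor+1}. \tag{3.4}$$

The map $N$ takes finitely many values on each bounded set, so it is locally bounded.

**Second Step: The decay estimate**

Whatever numbers of grid points are used, the closed-loop system has a unique solution for all $t\ge0$. Indeed, suppose that $u$ is known and bounded on $[-\tau,T_i)$. Then (A1) determines $x$ on $[0,T_i+\tau]$, and (1.4), (1.5) determine $z(T_i)$. The input $u(t)=k(\varphi(t-T_i,z(T_i)))$ is bounded on $[T_i,T_{i+1})$, so the construction continues.

Along a solution, put

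$$v(t):=V(x(t+\tau)),\quad t\ge-\tau.$$

This function is locally Lipschitz. The first claim concerns a single sampling interval.

**Claim 1:** *If $S(T_i)\le R$ and at least $N_R$ Euler steps are used at time $T_i$, then*

$$|u(t)|\le v(t)+\varepsilon S(T_i),\quad\text{for all } t\in[T_i,T_{i+1}), \tag{3.5}$$

$$\dot v(t)\le-\mu v(t)+\varepsilon S(T_i),\quad\text{for almost all } t\in[T_i,T_{i+1}). \tag{3.6}$$

The second claim turns these inequalities into exponential decay.

**Claim 2:** *Suppose that (3.5) and (3.6) hold for every $i$. If $v\le c$ on $[-\tau,0]$ and $|u|\le c$ on $[-\tau,0)$, then*

$$S(t)\le3c\,e^{-\omega(t-\tau)},\quad\text{for all } t\ge0. \tag{3.7}$$

To deduce the theorem, use the map $N$ of (3.4). Claim 1, with $R=\lfloor S(T_i)\rfloor+1$, gives (3.5) and (3.6) for every $i$.

Next, let $R=\lfloor S(0)\rfloor+1$. On $[0,\tau]$ the state lies in $B_{\beta(R)}$, where $V(\xi)\le L_R|\xi|$. By (2.2), Claim 2 applies with $c=L_Re^{L_R\tau}S(0)$, and so

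$$S(t)\le3L_Re^{(L_R+\omega)\tau}\,e^{-\omega t}S(0),\quad\text{for all } t\ge0. \tag{3.8}$$

Let $\Gamma:\Re_+\to\Re_+$ be the piecewise linear interpolant of the non-decreasing sequence

$$\Gamma(j)=\max_{1\le R\le j+1}3L_Re^{(L_R+\omega)\tau},\quad j=0,1,2,\dots$$

The function $C(s):=s\,\Gamma(s)$ is locally Lipschitz and non-decreasing, it vanishes at zero, and (3.8) implies (1.6). ◁

## 4. Linear Systems

For linear systems, homogeneity makes the single value $R=1$ sufficient.

**Proof of Theorem 1.2:** Assumptions (A1) and (A2) hold, and the function $V$ of (3.2) is a norm. Put $N^*:=N_1$ and fix $N\ge N^*$.

Since $N$ is constant, the closed-loop system is linear. Multiplying a solution by a positive number multiplies $S$, $v$ and $|u|$ by that number, and so does not affect the validity of (3.5), (3.6) or (1.7).

For a given $i$, scale the solution so that $S(T_i)\le1$ and apply Claim 1. This proves (3.5) and (3.6) for every solution and every $i$. Now scale so that $S(0)<1$. The derivation of (3.8) applies with $R=1$ and gives (1.7) with $\sigma=\omega$ and $Q=3L_1e^{(L_1+\omega)\tau}$. ◁

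**Remark 4.1:** If $|e^{(A+BK)t}|\le Me^{-\lambda t}$ for $t\ge0$, one may take

$$L_1=\max(|A|,|B|,|BK|,M,M|K|),\qquad N^*=\left\lceil\tau L_1^3e^{L_1(2\tau+r)}/\varepsilon\right\rceil.$$

Using one Lipschitz constant throughout shortens the proof but makes this value conservative. For $\dot x(t)=x(t)+u(t-1)$ with $r=1$ and $K=-1.93$, it gives several thousand grid points, whereas the dedicated linear estimate in [4, Section 4] gives 65.

## 5. Concluding Remarks

Both stabilization theorems of [4] follow from the linear inequalities (3.5) and (3.6). These hold globally because the number of grid points is chosen after the size of the state and of the input history has been measured. No lower bound on the sampling intervals is needed.

The Euler scheme enters only through the error bound (A.1) below. Any other approximate predictor that meets this bound at each sampling time, for some integer $R\ge\max(1,S(T_i))$, therefore yields (1.6) as well. No attempt has been made to minimize the number of grid points.

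## Appendix

**Proof of Lemma 3.1:** Fix a ball $B_a$. We first extend (1.8) to this ball. The extension is well known (see [1, Proposition 4]), and we include the argument.

By global attractivity, the open sets $\{\xi:|\varphi(t,\xi)|<\delta\}$, $t\ge0$, cover $B_a$. By compactness, there is a $T$ such that every trajectory starting in $B_a$ has norm less than $\delta$ at some time in $[0,T]$. Since $\varphi$ is $C^1$ and $\varphi(t,0)=0$, there is an $M'$ with $|\varphi(t,\xi)|\le M'|\xi|$ on $[0,T]\times B_a$. Together with (1.8), this gives $|\varphi(t,\xi)|\le MM'e^{\lambda(T-t)}|\xi|$ on $\Re_+\times B_a$.

The function $g$ is Lipschitz on bounded sets and $g(0)=0$. Hence, for some $M_a\ge1$,

$$e^{\mu t}g(\varphi(t,\xi))\le M_ae^{-(\lambda-\mu)t}|\xi|,\quad\text{for } t\ge0,\ \xi\in B_a.$$

For $t\ge H:=(\ln M_a)/(\lambda-\mu)$, the right side is at most $|\xi|\le g(\xi)$, and $g(\xi)$ is the value of the left side at $t=0$. So on $B_a$ the supremum in (3.2) may be restricted to $t\in[0,H]$. For these $t$, the functions $\xi\mapsto e^{\mu t}g(\varphi(t,\xi))$ vanish at $0$ and have a common Lipschitz constant on $B_a$. Their supremum $V$ has the same two properties.

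The first inequality in (3.3) follows by taking $t=0$ in (3.2). The second follows from

$$V(\varphi(t,\xi))=e^{-\mu t}\sup_{\theta\ge t}e^{\mu\theta}g(\varphi(\theta,\xi)).\qquad ◁$$

**Proof of Claim 1:** Write $a,b,L$ for $a_R,b_R,L_R$, and put $y(t)=x(t+\tau)$. Apply Theorem 2.1 to the state $x(T_i+\cdot)$ and the input $u(T_i-\tau+\cdot)$. By (3.4),

$$|z(T_i)-y(T_i)|\le\min\left(1,\ \varepsilon L^{-2}e^{-Lr}S(T_i)\right). \tag{A.1}$$

By (2.1), $|y(T_i)|\le\beta(R)\le a$. Hence $z(T_i)\in B_{\beta(R)+1}$ and $V(z(T_i))\le a$. On $[T_i,T_{i+1})$, (3.3) now gives $|z|\le a$ and $|u|\le a$, and then (2.1) gives $|y|\le\beta(a)=b-1$.

On this interval $y$ and $z$ therefore stay in $B_b$, and both solve (1.1) with the same input $u=k(z)$, which takes values in $B_b$. Gronwall's inequality and (A.1) yield

$$L^2|z(t)-y(t)|\le\varepsilon S(T_i),\quad\text{for } t\in[T_i,T_{i+1}). \tag{A.2}$$

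Since $|u|\le V(z)\le V(y)+L|z-y|$ and $L\ge1$, inequality (3.5) follows.

Now fix $t\in(T_i,T_{i+1})$. The curves $\theta\mapsto y(t+\theta)$ and $\theta\mapsto\varphi(\theta,y(t))$ start at the same point and lie in $B_b$ for small $\theta\ge0$. Their initial velocities are $f(y(t),k(z(t)))$ and $f(y(t),k(y(t)))$, which differ by at most $L|z(t)-y(t)|$. Hence, as $\theta\to0^+$, (3.3) and (A.2) give

$$v(t+\theta)\le V(\varphi(\theta,y(t)))+\theta L^2|z(t)-y(t)|+o(\theta)\le e^{-\mu\theta}v(t)+\theta\varepsilon S(T_i)+o(\theta).$$

This proves (3.6) wherever $v$ is differentiable. ◁

**Proof of Claim 2:** Put $q(t)=ce^{-\omega t}$. We show by induction on $i$ that

$$v\le q\ \text{ on }[-\tau,T_i],\qquad|u|\le2q\ \text{ on }[-\tau,T_i). \tag{A.3}$$

Because $|x(t)|\le v(t-\tau)$, (A.3) implies

$$S(t)\le3q(t-\tau),\quad\text{for } t\in[0,T_i]. \tag{A.4}$$

Since $T_i\to\infty$, this will prove (3.7).

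For $i=0$, (A.3) follows from the hypothesis, since $q\ge c$ on $[-\tau,0]$. Suppose that it holds for $i$. For $t\in[T_i,T_{i+1}]$, (A.4) and (3.1) give

$$\varepsilon S(T_i)\le3\varepsilon e^{\omega(r+\tau)}q(t)=\min(1,\mu-\omega)\,q(t).$$

By (3.6), almost everywhere on this interval,

$$\frac{d}{dt}(v-q)\le-\mu v+(\mu-\omega)q+\omega q=-\mu(v-q).$$

As $v(T_i)\le q(T_i)$, we get $v\le q$ on $[T_i,T_{i+1}]$. Then (3.5) gives $|u|\le2q$ on $[T_i,T_{i+1})$, so (A.3) holds for $i+1$. ◁
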